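\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[breaklinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{\bP}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[Nonsense associations at all temperatures]{Nonsense associations between Ising models at all temperatures}
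\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhattacharya, Mukherjee and Ogburn showed that the sample correlation of two independent high-temperature Ising models on a $d$-dimensional cube with $n$ sites is asymptotically normal, with inflated variance. We remove the restriction on the temperatures. The sample correlation is of larger order than $n^{-1/2}$ in exactly two cases: both models are critical and $d\le4$, or both are at low temperature and $d\ge3$. In these cases the usual test of independence has type I error tending to one. At low temperature the cause is the boundary of the cube, which produces a normal mixture for $d=2$ and a two-point limit at scale $n^{-1/d}$ for $d\ge3$. We find the limit law at every pair of temperatures for $d=2$ and $d\ge5$, and at every non-critical pair in all dimensions. We also prove a central limit theorem for ferromagnets on arbitrary graphs, under a condition on their covariance matrices alone.
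\end{abstract}

\maketitle

\section{Introduction}

Two unrelated data sets can look strongly associated when each of them is internally dependent. Yule \cite{yule} called this \emph{nonsense correlation}, and his example of two random walks was analyzed in \cite{esw}. For weakly dependent stationary data the effect is milder. The variance of the sample correlation is then multiplied by a constant, which is the sum over all lags of the product of the two autocorrelations \cite{bartlett,crh}. Similar problems arise for data collected on social networks \cite{leeogburn}.

Bhattacharya, Mukherjee and Ogburn \cite{bmo} studied the question for Markov random fields. Their Theorem 1 concerns two independent Ising models on a cube in $\Z^d$, with inverse temperatures $\beta_1,\beta_2$ strictly below the critical value $\beta_c$. It states that the sample covariance and correlation, multiplied by $\sqrt n$, converge to $N(0,v^2)$, where $v$ exceeds one and is non-decreasing in $\beta_1$ and $\beta_2$. They ask for the value of $v$, report simulations indicating that it is strictly increasing, and suggest that the theorem should extend to other connected graphs of bounded degree. Critical and low temperatures on the lattice are not treated there.

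Several other results are related. Newman's central limit theorem \cite{newman80} applies to the infinite-volume pure phases away from $\beta_c$, and Garet \cite{garet} obtains central limit theorems from the random-cluster representation. Linear statistics of one Ising model on a general graph are treated under high-temperature conditions in \cite{fxz,ldm}. Chatterjee \cite{chatterjee} proves a law of large numbers for the overlap $n^{-1}\sum X_iY_i$ on a cube at low temperature; centering removes this leading term. For the critical planar model, the product field $(X_iY_i)$ is called the XOR-Ising model. Its scaling limit was identified by Junnila, Saksman and Webb \cite{jsw}; see also \cite{as}. Our treatment of that one case adapts their moment method to the centered statistic.

In this paper we extend the lattice theorem of \cite{bmo} to all pairs of temperatures. Its conclusion survives whenever one of the two fields is at high temperature, whatever the temperature of the other. It also survives when both fields are critical and $d\ge5$. When both are critical and $d\le4$, the $\sqrt n$ scaling fails. When both are at low temperature, normality fails for a different reason. Each field is less magnetized near the boundary than in the bulk, and the sample correlation detects this common profile. For $d\ge3$ the boundary contribution exceeds the bulk fluctuations, although correlations within each phase decay exponentially.

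Our second theorem is a criterion for asymptotic normality on arbitrary weighted graphs. It needs no geometry and no mixing assumption, so it applies at the critical point. It also gives the extension to bounded-degree graphs proposed in \cite{bmo}.

\section{Setting}

Let $\bQ$ be a symmetric $n\times n$ matrix with non-negative entries and zero diagonal, and let $\beta\ge0$. The Ising model is
\begin{equation}\label{eq:ising}
\bP_{\beta,\bQ}(\mathbf z)\propto\exp\Big(\frac\beta2\,\mathbf z^\top\bQ\mathbf z\Big),\qquad \mathbf z\in\{\pm1\}^n .
\end{equation}
We observe one pair of independent vectors $\bX\sim\bP_{\beta_1,\bQ}$ and $\bY\sim\bP_{\beta_2,\bQ'}$, with sample means $\oX$ and $\oY$. Their sample covariance and sample correlation are
\[
T_n=\frac1n\sum_{i}(X_i-\oX)(Y_i-\oY),\qquad
\rho_n=\frac{T_n}{\sqrt{(1-\oX^2)(1-\oY^2)}},
\]
with $\rho_n=0$ if the denominator vanishes. The \emph{naive test} treats the sites as independent, and rejects when $\sqrt n|\rho_n|$ exceeds a standard normal quantile. We write
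\[
A=\E\,\bX\bX^\top,\qquad B=\E\,\bY\bY^\top,\qquad S_n=\sum_iX_iY_i,\qquad s_n^2=\Var S_n=\tr(AB).
\]
The entries of $A$ and $B$ are non-negative, so $s_n^2\ge n$.

The operator norm is $\|\cdot\|$. Distances and diameters refer to the sup norm $|\cdot|$, and $\Lambda_r(x)=\{y\in\Z^d:|y-x|\le r\}$. Constants $c,C>0$ may change from line to line and do not depend on $n$. The proofs are in Section \ref{sec:proofs}. The Appendix states the results that we quote and proves three auxiliary lemmas.

\section{Results for binary data}

\subsection{Lattice models}
Let $d\ge2$, $\Lambda=\{1,\dots,L\}^d$ and $n=L^d$. As in \cite{bmo}, let $\bQ=\bQ'$ be the nearest-neighbor adjacency matrix of $\Lambda$, so that the boundary condition is free.

Let $\mu_\beta$ be the plus state on $\Z^d$. For $\sigma\sim\mu_\beta$ put $m_\beta=\E\sigma_0$ and $\Gamma_\beta(x)=\Cov(\sigma_0,\sigma_x)\ge0$. Thus $m_\beta=0$ exactly when $\beta\le\beta_c$. A subscript $1$ or $2$ will stand for $\beta_1$ or $\beta_2$. Define
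\begin{equation}\label{eq:gamma}
\gamma^2=\sum_{x\in\Z^d}\Gamma_1(x)\Gamma_2(x),\qquad \tau^2=(1-m_1^2)(1-m_2^2),\qquad v=\gamma/\tau .
\end{equation}

At low temperature we also need the magnetization at depth $k\ge1$ below a free surface. Let $\phi^0_{\bH}$ be the free random-cluster measure, with $q=2$ and $p=1-e^{-2\beta}$, on the half-space $\bH=\{x\in\Z^d:x_1\ge1\}$. Set
\begin{equation}\label{eq:kappa}
h_\beta(k)=\phi^0_{\bH}(ke_1\leftrightarrow\infty),\qquad
\kappa=2d\sum_{k\ge1}\big(m_1-h_1(k)\big)\big(m_2-h_2(k)\big).
\end{equation}
By symmetry we may order the two temperatures.

\begin{thm}\label{thm:lattice}
Let $d\ge2$ and $\beta_1\ge\beta_2\ge0$. Then $\rho_n=(1+o_{\bP}(1))\,T_n/\tau$, and $\gamma$ is finite unless $\beta_1=\beta_2=\beta_c$ and $d\le4$. Moreover:
\begin{enumerate}
\item[(i)] If $\beta_2<\beta_c$, then $\sqrt n\,T_n\dto N(0,\gamma^2)$ for every value of $\beta_1$.

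\item[(ii)] Let $\beta_1=\beta_2=\beta_c$.
\begin{enumerate}
\item[(a)] If $d\ge5$, then $\sqrt n\,T_n\dto N(0,\gamma^2)$.
\item[(b)] If $d\le4$, then $\sqrt n\,|T_n|\pto\infty$.
\item[(c)] If $d=4$, then $\sqrt{n/b_n}\,T_n\dto N(0,1)$, where $b_n=s_n^2/n\to\infty$ and $b_n=O(\log n)$.
\item[(d)] If $d=2$, then $n^{1/8}T_n\dto W$, where $W$ is symmetric, non-degenerate and not normal. Its law is determined by the moments \eqref{eq:W}.
\end{enumerate}

\item[(iii)] If $\beta_1>\beta_2=\beta_c$, then $\sqrt n\,T_n$ is tight. For $d=2$ it converges in law to $N(0,\gamma^2)$. For $d\ge5$ there is a bounded deterministic sequence $\gamma_n\ge\gamma$ with $\sqrt n\,T_n/\gamma_n\dto N(0,1)$.

\item[(iv)] If $\beta_2>\beta_c$, then $0<\kappa<\infty$, and
\begin{align*}
\sqrt n\,T_n&\dto\tfrac12N(\kappa,\gamma^2)+\tfrac12N(-\kappa,\gamma^2)&&\text{if }d=2,\\
n^{1/d}\,T_n&\dto\tfrac12\delta_{\kappa}+\tfrac12\delta_{-\kappa}&&\text{if }d\ge3,
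\end{align*}
where the right sides are mixtures of laws.

\item[(v)] We have $v>1$ whenever $\beta_2>0$. On $(0,\beta_c]^2$ the function $v$ is strictly increasing in each coordinate.
\end{enumerate}
\end{thm}

Theorem 1 of \cite{bmo} corresponds to part (i) with $\beta_1<\beta_c$, together with the weak form of (v). A finite-volume version of the sum $\gamma^2$ appears in its proof. The expression for $v^2$ is Bartlett's formula, evaluated in the pure phases. Since the cases (i)--(iv) are exhaustive, we can read off the following dichotomy.

\begin{corollary}\label{cor:dichotomy}
Suppose that $\beta_1=\beta_2=\beta_c$ and $d\le4$, or that $\beta_1,\beta_2>\beta_c$ and $d\ge3$. Then $\sqrt n|\rho_n|\pto\infty$, so the type I error of the naive test tends to one at every nominal level. For all other $(d,\beta_1,\beta_2)$, the sequence $\sqrt n\rho_n$ is tight.
\end{corollary}

The limits in (iv) are not normal. This contrasts with the dense regular graphs of \cite[Theorem 4]{bmo}, on which the naive test is asymptotically exact at all temperatures. Part (i) also shows that covariance and correlation can move in opposite directions on a lattice. Indeed, for fixed $\beta_2\in(0,\beta_c)$ we have $\gamma^2\le(1-m_1^2)\sum_x\Gamma_2(x)\to0$ as $\beta_1\to\infty$, while $v>1$ throughout.

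\subsection{General graphs}
We now allow arbitrary, possibly different, matrices $\bQ$ and $\bQ'$ in \eqref{eq:ising}. The eigenvalues of $AB$ are non-negative and sum to $s_n^2$. Let $\lambda_n$ be the largest one.

\begin{thm}\label{thm:general}
For every $n$ and every $z\in\mathbb C$ with $|z|^2\lambda_n<1$,
\begin{equation}\label{eq:mgf}
\Big|\E e^{zS_n}-e^{z^2s_n^2/2}\Big|\le\det(I-|z|^2AB)^{-1/2}-e^{|z|^2s_n^2/2}.
\end{equation}
If $\lambda_n=o(s_n^2)$, then $S_n/s_n\dto N(0,1)$. If $\|A\|\,\|B\|=o(s_n^2)$, then also
\[
nT_n/s_n\dto N(0,1)\qquad\text{and}\qquad n\rho_n/s_n\dto N(0,1).
\]
\end{thm}

The condition $\lambda_n=o(s_n^2)$ is the one that is necessary and sufficient for Gaussian vectors; compare \cite[Theorem 5]{bmo}. It cannot be dropped for Ising models either. On an $N\times N$ array, couple $\bX$ only along rows and $\bY$ only along columns, so strongly that all rows of $\bX$ and all columns of $\bY$ are constant with probability tending to one. Then $s_n^2=n$, but $S_n/s_n$ converges to a product of two independent standard normals.

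\begin{corollary}\label{cor:graphs}
Let $\bQ=\bQ'$, and let $\beta_1,\beta_2\ge0$ be fixed.
\begin{enumerate}
\item[(i)] Let $\bQ$ be the adjacency matrix of a connected graph. Assume that $\|A\|=O(1)$ and $\oY\pto0$. Both assumptions hold if the degrees are at most $\Delta$ and $(\Delta-1)\tanh\beta_j<1$ for $j=1,2$. Then $v_n=s_n/\sqrt n$ is bounded, $\sqrt nT_n/v_n$ and $\sqrt n\rho_n/v_n$ converge in law to $N(0,1)$, and
\[
\liminf_n v_n^2\ge1+2\tanh\beta_1\tanh\beta_2 .
\]
\item[(ii)] If $\limsup_n\max(\beta_1,\beta_2)\|\bQ\|<1$ and $\|\bQ\|_F^2=o(n)$, then $\sqrt nT_n$ and $\sqrt n\rho_n$ converge in law to $N(0,1)$.
\end{enumerate}
\end{corollary}

Part (i) gives variance inflation on all connected bounded-degree graphs at high temperature. Part (ii) shows that, at high temperature, the conclusion of \cite[Theorem 4]{bmo} requires neither regularity nor density.

\section{Proofs}\label{sec:proofs}

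\subsection{Proof of Theorem \ref{thm:lattice}}
We use Theorem \ref{thm:general}, whose proof does not depend on this subsection. The claim about finiteness of $\gamma$ follows from Lemma \ref{lem:facts}(b),(c). The relation between $\rho_n$ and $T_n$ follows from $\oX^2\pto m_1^2$ and $\oY^2\pto m_2^2$, which we verify in Steps 1 and 4.

\medskip\noindent\textbf{Step 1: normal limits for $\beta_1\le\beta_c$.}
By Lemma \ref{lem:facts}(a), for each $x$ the quantity
\[
\frac1n\sum_{i:\,i,i+x\in\Lambda}A_{i,i+x}B_{i,i+x}
\]
lies between $0$ and $\Gamma_1(x)\Gamma_2(x)$, and converges to the latter. Summing over $x$ gives $s_n^2/n\to\gamma^2$, whether or not $\gamma$ is finite.

Bounding the norm by the largest row sum gives $\|A\|\le\sum_{|x|\le L}\Gamma_1(x)$. By Lemma \ref{lem:facts}, this is $o(n)$ and $O(L^2)$, and it is $O(1)$ if $\beta_1<\beta_c$. The same holds for $B$. In particular $\E\oX^2\le\|A\|/n\to0$.

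If $\beta_2<\beta_c$, then $\|A\|\|B\|=o(n)$. If $\beta_2=\beta_c$, then $\|A\|\|B\|=O(L^4)$, which is $o(n)$ for $d\ge5$. For $d=4$ it is $O(n)=o(s_n^2)$, because $b_n\to\gamma^2=\infty$. In that case we also have $b_n\le\sum_{|x|\le L}\Gamma_1(x)^2=O(\log L)$. Theorem \ref{thm:general} now gives (i) for $\beta_1\le\beta_c$, as well as (ii)(a) and (ii)(c).

\medskip\noindent\textbf{Step 2: part (ii)(b).}
Write $\Gamma=\Gamma_{\beta_c}$. Fix $R$ and let $D=\{1,\dots,R\}^d$. Let $D_1,\dots,D_N$ be those translates of $D$ by $(R+1)\Z^d$ that lie in $\Lambda$ together with their outer boundaries $\partial D_t$. Then $N\sim n/(R+1)^d$.

Let $\mathcal F$ be generated by $\bX$ and by the $Y_i$ with $i\notin\bigcup_tD_t$. By the Markov property, given $\mathcal F$, the variable $nT_n=\sum_i(X_i-\oX)Y_i$ is a constant plus a sum of $N$ independent terms bounded by $2R^d$. Its conditional variance is
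\[
V_n=\sum_{t=1}^N\sum_{i,j\in D_t}(X_i-\oX)(X_j-\oX)\Cov(Y_i,Y_j\mid \bY_{\partial D_t}).
\]
Since $\oX\pto0$, the law of large numbers stated after Lemma \ref{lem:facts} gives
\[
\frac{V_n}{n}\pto w_R:=\frac1{(R+1)^d}\sum_{i,j\in D}\Gamma(i-j)\,\E\Cov(\sigma_i,\sigma_j\mid\sigma_{\partial D}),\qquad\sigma\sim\mu_{\beta_c}.
\]
Each term is non-negative by the FKG inequality. For fixed $i-j$, the conditional covariance tends to $\Gamma(i-j)$ as the distance from $i$ to $\partial D$ grows, by Lemma \ref{lem:facts}(a). Hence $\liminf_Rw_R\ge\sum_x\Gamma(x)^2=\infty$.

For $K>0$, the Berry--Esseen theorem gives
\[
\bP\big(|nT_n|\le K\sqrt n\mid\mathcal F\big)\le\frac{K\sqrt n+CR^d}{\sqrt{V_n}} .
\]
Thus $\limsup_n\bP(\sqrt n|T_n|\le K)\le K/\sqrt{w_R}$. Now let $R\to\infty$.

\medskip\noindent\textbf{Step 3: part (ii)(d).}
The estimates in this step follow \cite{fm,jsw}. For distinct $x_1,\dots,x_k\in(0,1)^2$ put
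\[
g_{k,L}(x)=L^{k/8}\,\E\prod_{p=1}^kX_{\lceil Lx_p\rceil},\qquad \delta_p=\min_{q\ne p}|x_p-x_q| .
\]
Let $\Pi$ be the orthogonal projection of $L^2((0,1)^2)$ onto the functions of mean zero. Then $n^{1/8}T_n$ is the inner product of the images under $\Pi$ of $x\mapsto L^{1/8}X_{\lceil Lx\rceil}$ and $x\mapsto L^{1/8}Y_{\lceil Lx\rceil}$. Since $\bX$ and $\bY$ are independent with the same law,
\[
\E(n^{1/8}T_n)^k=\|\Pi^{\otimes k}g_{k,L}\|_2^2 .
\]
This vanishes for odd $k$, so let $k$ be even.

For each $p$ with $L\delta_p\ge8$, take the box of radius $\lfloor L\delta_p/4\rfloor$ around $\lceil Lx_p\rceil$. These boxes are disjoint and non-adjacent, and they contain no other marked point. Fixing all spins outside them to $+1$ increases the correlation, by Griffiths' inequality. Lemma \ref{lem:facts}(d) therefore gives
\begin{equation}\label{eq:dom}
0\le g_{k,L}(x)\le C^k\prod_p\delta_p^{-1/8}.
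\end{equation}

To integrate the square of this bound, join $p$ to its nearest neighbor whenever $\sqrt k\,\delta_p\le1$. For almost every $x$ the pairwise distances are distinct, and the resulting simple graph $F$ is then a forest. Each edge is chosen by at most two points. Hence
\[
\prod_p\delta_p^{-1/4}\le k^{k/8}\prod_{\{p,q\}\in F}f(x_p-x_q),\qquad f(u)=(\sqrt k|u|)^{-1/2}\,\mathbf 1\{\sqrt k|u|\le1\}.
\]
There are at most $\binom kjk^j$ forests with $j$ edges. For each of them, integrating out leaves shows that the product over $F$ has integral at most $(\int f)^j=(C/k)^j$. So $\int\prod_p\delta_p^{-1/4}\,dx\le(1+C)^kk^{k/8}$.

By Lemma \ref{lem:facts}(d), $g_{k,L}$ converges pointwise to a function $g_k$. By \eqref{eq:dom} and dominated convergence it converges in $L^2$. The moments of $n^{1/8}T_n$ therefore converge to
\begin{equation}\label{eq:W}
\E W^k=\|\Pi^{\otimes k}g_k\|_2^2\le C^kk^{k/8}.
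\end{equation}
These moments determine a symmetric law, and they grow too slowly for a non-degenerate normal law. Finally, $g_2-\Pi^{\otimes2}g_2$ is bounded by \eqref{eq:dom}, whereas $g_2$ blows up at the diagonal. Hence $\E W^2>0$.

\medskip\noindent\textbf{Step 4: tools for low temperature.}
Let $r_i\ge1$ be the distance from $i\in\Lambda$ to $\Z^d\setminus\Lambda$, and let $\cL_k=\{i\in\Lambda:r_i=k\}$ be the $k$th layer. Then $|\cL_k|\le2dL^{d-1}$, and $|\cL_k|\sim2dL^{d-1}$ for fixed $k$. The next three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:coupling}
Let $\beta_1>\beta_c$. There is a coupling of $\bX$ with $\sigma\sim\mu_{\beta_1}$ in which $\bX=\epsilon\widetilde{\bX}$, where $\epsilon$ is a uniform sign independent of $(\widetilde{\bX},\sigma)$, and
\[
\bP(\tX_i\ne\sigma_i)\le C_K\,r_i^{-K}\qquad\text{for all }i\in\Lambda\text{ and }K>0 .
\]
\end{lemma}

\begin{lemma}\label{lem:boundary}
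In this coupling, for every $k\ge1$ and $\delta>0$ there is $t>k$ such that the following holds for large $L$. If $i,j\in\cL_k$ are each within distance $t$ of only one face of $\Lambda$, and $|i-j|>2t$, then
\[
|\E\tX_i-h_1(k)|\le\delta,\qquad|\E\tX_i\tX_j-h_1(k)^2|\le\delta .
\]
Moreover $h_1(k)\le m_1$ for all $k$, and $h_1(1)<m_1$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $\beta_1>\beta_c$ and $\sigma\sim\mu_{\beta_1}$. Let $a=(a_i)_{i\in\Lambda}$ be independent of $\sigma$, with $|a_i|\le2$. Suppose that $n^{-1}\sum_{i:\,i,i+x\in\Lambda}a_ia_{i+x}\pto\Gamma_2(x)$ for every $x$. Then for every $u\in\mathbb R$,
\[
\E\Big[\exp\Big(\frac{\mathrm iu}{\sqrt n}\sum_{i\in\Lambda}a_i(\sigma_i-m_1)\Big)\,\Big|\,a\Big]\pto e^{-u^2\gamma^2/2}.
\]
\end{lemma}

For $\beta_1>\beta_c$ write $\tX_i-m_1=\xi_i+\zeta_i$, where $\xi_i=\sigma_i-m_1$ and $\zeta_i=\tX_i-\sigma_i$. Lemma \ref{lem:coupling} gives $\E\zeta_i^2\le Cr_i^{-4}$. Since $\Gamma_1$ is summable, we obtain
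\begin{equation}\label{eq:sums}
\sum_{i\in\Lambda}\xi_i=O_{\bP}(\sqrt n),\qquad\sum_{i\in\Lambda}(\tX_i-m_1)=O_{\bP}(L^{d-1}).
\end{equation}
In particular $\oX^2\pto m_1^2$.

\medskip\noindent\textbf{Step 5: the case $\beta_1>\beta_c\ge\beta_2$.}
Here
\begin{equation}\label{eq:mixed}
\epsilon\,nT_n=\sum_i\xi_iY_i-\oY\sum_i\xi_i+\sum_i\zeta_i(Y_i-\oY).
\end{equation}
By the law of large numbers after Lemma \ref{lem:facts}, Lemma \ref{lem:clt} applies with $a=\bY$. So the first term, divided by $\sqrt n$, converges to $N(0,\gamma^2)$. The second term is $o_{\bP}(\sqrt n)$.

For the third term, put
\[
\theta_L=\frac1L\sum_{r=0}^L(r+1)^{d-2}\sup_{|x|\ge r}\Gamma_2(x).
\]
By Lemma \ref{lem:facts}, $\theta_L$ is bounded, and $\theta_L\to0$ if $\beta_2<\beta_c$ or $d=2$. Each layer lies in $2d$ coordinate hyperplanes. Hence, for all $i\in\Lambda$ and all $k$,
\begin{equation}\label{eq:rows}
\sum_{j\in\cL_k}B_{ij}\le CL\theta_L,\qquad\sum_{j\in\Lambda}B_{ij}\le CL^2\theta_L .
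\end{equation}
In particular $\E\oY^2\le CL^{2-d}\theta_L$. For random weights $w_i$ independent of $\bY$, it follows that
\begin{equation}\label{eq:layer}
\E\Big(\sum_{i\in\cL_k}w_i(Y_i-\oY)\Big)^2\le2\sum_{i,j\in\cL_k}|\E w_iw_j|\big(B_{ij}+\E\oY^2\big)\le Cn\theta_L\max_{i\in\cL_k}\E w_i^2 .
\end{equation}
Take $w=\zeta$ and sum the $L^2$ norms over $k$. The third term of \eqref{eq:mixed} then has $L^2$ norm at most $C\sqrt{n\theta_L}\sum_kk^{-2}$. This completes (i), and proves the tightness and the case $d=2$ in (iii).

It remains to treat $\beta_2=\beta_c$ and $d\ge5$. We first replace $\zeta_i$ by its mean. Note that $\zeta_i-\E\zeta_i=(\tX_i-\E\tX_i)-\xi_i$. Fix $k$ and $\delta$, and let $w_i$ be either $\tX_i-\E\tX_i$ or $\xi_i$. By Lemma \ref{lem:boundary} and the decay of $\Gamma_1$, there is $t$ such that $|\E w_iw_j|\le\delta$ on $\cL_k$, unless $|i-j|\le2t$ or one of $i,j$ is within distance $t$ of two faces. Only $O(L^{d-2})$ sites of $\cL_k$ are of the last kind. By \eqref{eq:rows}, the exceptional pairs contribute $O(L^{d-1})$ to the middle expression in \eqref{eq:layer}, and the other pairs contribute at most $C\delta n$. That expression is therefore $o(n)$ for each $k$. Dominated convergence in $k$ gives
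\[
\frac1{\sqrt n}\sum_i\zeta_i(Y_i-\oY)=R_n+o_{\bP}(1),\qquad R_n=\frac1{\sqrt n}\sum_ic_iY_i,\qquad c_i=\E\zeta_i-\frac1n\sum_j\E\zeta_j .
\]

We have $|c_i|\le C(r_i^{-2}+L^{-1})$. So $\sum_i|c_i|\le CL^{d-1}$, and $\max_j\sum_i|c_i|B_{ij}\le CL$ by \eqref{eq:rows}. Hence $n^{-1}\sum_{i,j}|c_ic_j|B_{ij}\le C$. Lemma \ref{lem:ineq}(c) now gives, for each $l\geq 2$,
\[
\big|\E R_n^{2l}-(2l-1)!!\,(\E R_n^2)^l\big|\le\frac{C_l}{n^2}\sum_{j\in\Lambda}\Big(\sum_i|c_i|B_{ij}\Big)^4\le C_lL^{4-d}\to0 .
\]
The odd moments vanish and $\E R_n^2$ is bounded. The method of moments along subsequences shows that $\E e^{\mathrm iuR_n}-e^{-u^2\E R_n^2/2}\to0$. Since $R_n$ is a function of $\bY$, and Lemma \ref{lem:clt} holds conditionally on $\bY$, part (iii) follows with $\gamma_n^2=\gamma^2+\E R_n^2$.

\medskip\noindent\textbf{Step 6: part (iv).}
Apply Lemma \ref{lem:coupling} independently to $\bY$, and call the resulting objects $\epsilon'$, $\tY_i$ and $\xi_i'$. The sample covariance is unchanged by shifts, so \eqref{eq:sums} gives
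\begin{equation}\label{eq:low}
\epsilon\epsilon'\,nT_n=\sum_i\xi_i\xi_i'+\sum_iH_i+O_{\bP}(L^{d-2}),\qquad H_i=(\tX_i-m_1)(\tY_i-m_2)-\xi_i\xi_i' .
\end{equation}
The plus state is ergodic, so Lemma \ref{lem:clt} applies with $a=\xi'$. Thus $n^{-1/2}\sum_i\xi_i\xi_i'\dto N(0,\gamma^2)$.

Fix $k$. The sum $\sum_{i\in\cL_k}\xi_i\xi_i'$ has mean zero and variance $O(L^{d-1})$. Next, apply Lemma \ref{lem:boundary} to both fields and use their independence. The average of $(\tX_i-m_1)(\tY_i-m_2)$ over $\cL_k$ then has mean tending to $(m_1-h_1(k))(m_2-h_2(k))$, and second moment tending to the square of this number. Therefore
\[
L^{1-d}\sum_{i\in\cL_k}H_i\longrightarrow2d\,(m_1-h_1(k))(m_2-h_2(k))\quad\text{in }L^2 .
\]
By Lemma \ref{lem:coupling}, the left side has $L^1$ norm at most $Ck^{-2}$, uniformly in $L$. Summing over $k$ shows that $\kappa<\infty$ and $L^{1-d}\sum_iH_i\pto\kappa$. The last statement of Lemma \ref{lem:boundary} gives $\kappa>0$.

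Now divide \eqref{eq:low} by $L^{d-1}$:
\[
n^{1/d}T_n=\epsilon\epsilon'\Big(\kappa+L^{1-d/2}\,\frac1{\sqrt n}\sum_i\xi_i\xi_i'\Big)+o_{\bP}(1).
\]
The uniform sign $\epsilon\epsilon'$ is independent of the bracket. The factor $L^{1-d/2}$ equals $1$ for $d=2$ and tends to $0$ for $d\ge3$. This proves (iv).

\medskip\noindent\textbf{Step 7: part (v).}
The term $x=0$ of $\gamma^2$ equals $\tau^2$, and all terms are non-negative. So $v>1$ will follow if $\Gamma_\beta(e_1)>0$ for $\beta>0$. Condition on all spins other than $\sigma_0$ and $\sigma_{e_1}$. These two spins then have coupling $\beta>0$ and finite external fields, so their conditional covariance is strictly positive. Their conditional means are increasing functions of the other spins, and so have non-negative covariance by the FKG inequality. Hence $\Gamma_\beta(e_1)>0$.

For any $\bQ$ and $i\ne j$, Griffiths' inequality gives
\begin{equation}\label{eq:deriv}
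\frac{\partial A_{ij}}{\partial\beta_1}=\sum_{k<l}Q_{kl}\Cov(X_iX_j,X_kX_l)\ge Q_{ij}(1-A_{ij}^2).
\end{equation}
Integrate this for a central edge of $\Lambda$ and let $L\to\infty$. For $\beta<\beta'\le\beta_c$ we get
\[
\artanh\Gamma_{\beta'}(e_1)\ge\artanh\Gamma_\beta(e_1)+\beta'-\beta .
\]
Since $\Gamma_\beta(e_1)<1$, it is strictly increasing on $[0,\beta_c]$. Every other $\Gamma_\beta(x)$ is non-decreasing there, again by \eqref{eq:deriv}. As $\tau=1$ in this range, (v) follows. \qed

\subsection{Proof of Theorem \ref{thm:general}}
The idea is to bound each mixed moment from below by its largest Wick term, and from above by the sum of all Wick terms.

Fix indices $i_1,\dots,i_{2k}$. For a pairing $\pi$ of $\{1,\dots,2k\}$, let
\[
a_\pi=\prod_{\{p,q\}\in\pi}A_{i_pi_q},\qquad b_\pi=\prod_{\{p,q\}\in\pi}B_{i_pi_q}.
\]
Put $M=\E\prod_pX_{i_p}\cdot\E\prod_pY_{i_p}$, and let $U=\sum_{\pi\ne\pi'}a_\pi b_{\pi'}$, the sum being over ordered pairs. By Lemma \ref{lem:ineq}(a),(b),
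\[
\max_\pi a_\pi b_\pi\le M\le\sum_\pi a_\pi b_\pi+U .
\]
Let $\pi_0$ attain the maximum. For $\pi\ne\pi_0$,
\[
a_\pi b_\pi\le\sqrt{a_\pi b_\pi a_{\pi_0}b_{\pi_0}}\le\tfrac12\big(a_\pi b_{\pi_0}+a_{\pi_0}b_\pi\big).
\]
Summing over $\pi\ne\pi_0$ gives $\sum_\pi a_\pi b_\pi\le a_{\pi_0}b_{\pi_0}+U/2$. Consequently
\begin{equation}\label{eq:key}
\Big|M-\sum_\pi a_\pi b_\pi\Big|\le U .
\end{equation}

Now sum over $i_1,\dots,i_{2k}$. The sum of $M$ is $\E S_n^{2k}$. For each $\pi$, the sum of $a_\pi b_\pi$ is $s_n^{2k}$. Let $G$ be the inner product of independent vectors with laws $N(0,A)$ and $N(0,B)$. By Wick's formula, the sum of $\sum_{\pi,\pi'}a_\pi b_{\pi'}$ is $\E G^{2k}$. Thus \eqref{eq:key} yields
\[
\big|\E S_n^{2k}-(2k-1)!!\,s_n^{2k}\big|\le\E G^{2k}-(2k-1)!!\,s_n^{2k}.
\]
All odd moments vanish, and $\E e^{tG}=\det(I-t^2AB)^{-1/2}$ for real $t$ with $t^2\lambda_n<1$. Multiplying by $|z|^{2k}/(2k)!$ and summing over $k$ proves \eqref{eq:mgf}.

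Take $z=\mathrm iu/s_n$ with $u^2\lambda_n/s_n^2\le1/2$. We have $-\log(1-x)\le x+x^2$ on $[0,1/2]$, and $\tr((AB)^2)\le\lambda_ns_n^2$. Hence
\[
\big|\E e^{\mathrm iuS_n/s_n}-e^{-u^2/2}\big|\le e^{u^2/2}\Big(\exp\Big(\frac{u^4\lambda_n}{2s_n^2}\Big)-1\Big).
\]
This tends to zero if $\lambda_n=o(s_n^2)$.

Finally, suppose that $\|A\|\|B\|=o(s_n^2)$. Then $\lambda_n=o(s_n^2)$. Also $nT_n=S_n-n\oX\,\oY$ and $\E(n\oX\,\oY)^2\le\|A\|\|B\|$, which gives the limit for $T_n$. Since $s_n^2\le n\|B\|$,
\[
\E\oX^2\le\|A\|/n\le\|A\|\|B\|/s_n^2\to0 .
\]
The same holds for $\oY$, and the limit for $\rho_n$ follows. \qed

\subsection{Proof of Corollary \ref{cor:graphs}}
(i) Under the degree condition, Lemma \ref{lem:ineq}(d) bounds each row sum of $A$ by
\[
1+\sum_{l\ge1}\Delta(\Delta-1)^{l-1}\tanh^l\beta_1<\infty,
\]
and similarly for $B$. This implies the two assumptions.

Under those assumptions, $0\le B_{ij}\le1$ gives $\|B\|^2\le\sum_{i,j}B_{ij}=n^2\E\oY^2=o(n^2)$. So $\|A\|\|B\|=o(n)$, and Theorem \ref{thm:general} applies. Also $v_n^2\le\|A\|$. By \eqref{eq:deriv}, on every edge $A_{ij}\ge\tanh\beta_1$ and $B_{ij}\ge\tanh\beta_2$. A connected graph has at least $n-1$ edges, which gives the lower bound on $v_n^2$.

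(ii) By Lemma \ref{lem:ineq}(d), $0\le A-I\le\sum_{l\ge1}(\beta_1\bQ)^l$ entrywise. Hence $\|A\|=O(1)$ and $\|A-I\|_F=O(\|\bQ\|_F)$, and similarly for $B$. So $s_n^2=n+\tr((A-I)(B-I))=n+o(n)$, and Theorem \ref{thm:general} applies. \qed

\section{Conclusion}
Inflation of the variance by a constant factor is one of several forms that nonsense association takes on a lattice. At the critical point in low dimensions, long-range dependence changes the order of the sample correlation. At low temperature, a shared boundary does the same in dimensions $d\ge3$.

Corollary \ref{cor:dichotomy} covers all cases, but we have not identified every limit law. When both fields are critical and $d=3$, we prove only that $\sqrt n|\rho_n|$ diverges. When $\beta_1>\beta_2=\beta_c$ and $d\in\{3,4\}$, we prove only tightness. We have also not determined the exact growth of $b_n$, or whether $\gamma_n$ converges.

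\section*{Appendix}
The first three lemmas collect known results.

\begin{lemma}\label{lem:ineq}
Let $\bX\sim\bP_{\beta,\bQ}$ have covariance matrix $A$. For indices $i_1,\dots,i_{2k}$, not necessarily distinct, and $P\subset\{1,\dots,2k\}$ of even size, let $\mathcal W(P)=\sum_\pi\prod_{\{p,q\}\in\pi}A_{i_pi_q}$, summed over the pairings $\pi$ of $P$. Write $\mathcal W=\mathcal W(\{1,\dots,2k\})$.
\begin{enumerate}
\item[(a)] (Griffiths; see \cite{fv}.) Products of spins have non-negative means and non-negative covariances.
\item[(b)] (Newman \cite{newman75}.) $\E\prod_pX_{i_p}\le\mathcal W$.
\item[(c)] (Aizenman \cite{aizenman}, Proposition 12.1 and the tree diagram bound.)
\[
\mathcal W-\E\prod_pX_{i_p}\le C_k\sum_{|P|=4}\mathcal W(P^c)\sum_j\prod_{p\in P}A_{i_pj}.
\]
\item[(d)] (Fisher \cite{fisher}.) $A_{ij}$ is at most the sum, over self-avoiding paths from $i$ to $j$, of the product of $\tanh(\beta Q_e)$ over the edges $e$ of the path.
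\end{enumerate}
\end{lemma}

We use freely the FKG inequality and the ergodicity of $\mu_\beta$; see \cite{fv}.

\begin{lemma}\label{lem:facts}
For the nearest-neighbor model on $\Z^d$, $d\ge2$, the following hold.
\begin{enumerate}
\item[(a)] (\cite{ads,fv}.) For $\beta\le\beta_c$, $\mu_\beta$ is the only Gibbs measure. Thus the mean of a local function in a finite region tends to its $\mu_\beta$-mean, uniformly in the boundary condition, as the distance from its support to the complement of the region grows. Also $\Gamma_\beta(x)\to0$ as $|x|\to\infty$, and the free model on $\Lambda$ satisfies $0\le\E X_iX_j\le\Gamma_\beta(i-j)$.
\item[(b)] (\cite{abf}; \cite[Section 1.1]{dgr}.) For $\beta\ne\beta_c$, $\Gamma_\beta(x)\le Ce^{-c|x|}$.
\item[(c)] (\cite[Theorem 4.8]{dc}; \cite[Theorem 1.8]{dp}.) For $d\ge3$, $\Gamma_{\beta_c}(x)\le C(1+|x|)^{2-d}$. For $d\le4$, $\sum_x\Gamma_{\beta_c}(x)^2=\infty$, the case $d=2$ being classical.
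\item[(d)] (\cite[Theorems 1.1, 1.3 and 1.4]{chi}.) Let $d=2$ and $\beta=\beta_c$. The mean of $\sigma_0$ in $\Lambda_r(0)$ with plus boundary condition is at most $Cr^{-1/8}$. For the free model on $\Lambda$, $L^{k/8}\E\prod_pX_{\lceil Lx_p\rceil}$ converges to a limit $g_k(x_1,\dots,x_k)$ at distinct points of $(0,1)^2$. Moreover $g_2(x,y)\to\infty$ as $y\to x$.
\end{enumerate}
\end{lemma}

Part (a) implies the following law of large numbers for $\beta\le\beta_c$. Consider translates of a fixed local function that lie far from each other and from the boundary of $\Lambda$. By the Markov property, their means are close to the $\mu_\beta$-mean and their covariances are close to zero. So the average of any $N\ge cn$ distinct translates supported in $\Lambda$ converges in $L^2$ to the $\mu_\beta$-mean. The same argument applies to local functions of the pair $(\bX,\bY)$ when $\beta_1,\beta_2\le\beta_c$.

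Next, let $\phi_D^b$ be the random-cluster measure on $D$ with $q=2$, $p=1-e^{-2\beta}$ and boundary condition $b$, where $b=0$ is free and $b=1$ is wired. Let $\phi$ be the wired measure on $\Z^d$. We use the standard properties in \cite{grimmett}: the domain Markov property, monotonicity in the boundary condition, finite energy and the Edwards--Sokal coupling.

A cube of side $\ell$ is a translate of $\{0,\dots,\ell\}^d$. Call it \emph{good} if the configuration restricted to it has a cluster that meets all its faces and contains every open path in the cube of diameter at least $\ell/2$. This cluster is its \emph{crossing cluster}.

\begin{lemma}\label{lem:fk}
Let $d\ge2$ and $\beta>\beta_c$.
\begin{enumerate}
\item[(a)] For a cube $D$ of side $\ell$ and any boundary condition $b$, $\phi_D^b(D\text{ is not good})\le Ce^{-c\ell}$.
\item[(b)] For an edge $e$ incident to $x$, and every $K>0$,
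\[
\phi^1_{\Lambda_\ell(x)}(e\text{ is open})-\phi^0_{\Lambda_\ell(x)}(e\text{ is open})\le C_K\ell^{-K}.
\]
\end{enumerate}
\end{lemma}

For $d\ge3$, part (a) is \cite[Theorem 3.1]{pisztora} combined with \cite{bodineau}, and part (b) follows from \cite[Proposition 1.5]{dgr}. For $d=2$, the dual model is subcritical and has exponentially decaying connectivities, even with wired boundary condition \cite[Theorem 1.2]{drt}. This gives (b) by duality, and it is the hypothesis under which (a) is proved in \cite[Section 4]{cm}.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:coupling}.}
Couple $\omega\sim\phi^0_\Lambda$ and $\omega'\sim\phi$ so that $\omega\le\omega'$ on $\Lambda$. Let $\cG$ be the crossing cluster of $\Lambda$ in $\omega$ if $\Lambda$ is good, and let $\cG=\emptyset$ otherwise. Take independent uniform signs $\epsilon$ and $(\eta_x)_{x\in\Z^d}$, independent of $(\omega,\omega')$.

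Set $\tX_i=1$ on $\cG$, and $\sigma_i=1$ on the infinite clusters of $\omega'$. On any other cluster of $\omega$, let $\tX_i=\eta_x$, where $x$ is the lexicographically first vertex of the cluster. Define $\sigma$ on the finite clusters of $\omega'$ by the same rule. Given $\omega$, the vector $\epsilon\widetilde{\bX}$ assigns independent uniform signs to the clusters. So $\epsilon\widetilde{\bX}\sim\bP_{\beta_1,\bQ}$ and $\sigma\sim\mu_{\beta_1}$.

Let $E_i^\ell$ be the event that an open path joins $i$ to a vertex at distance $\ell$ from $i$. We claim that, for all $i\in\Lambda$ and $1\le\ell\le(L-1)/2$,
\begin{equation}\label{eq:giant}\tag{A.1}
\{i\in\cG\}\subset\{\omega\in E_i^\ell\},\qquad\bP(\omega\in E_i^\ell,\ i\notin\cG)\le Ce^{-c\ell}.
\end{equation}
The inclusion holds because a non-empty $\cG$ has diameter $L-1$. For the bound, choose cubes $D_s$ of side $s$ with
\[
\Lambda_\ell(i)\cap\Lambda\subset D_{2\ell}\subset D_{2\ell+1}\subset\dots\subset D_{L-1}=\Lambda .
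\]
By Lemma \ref{lem:fk}(a), they are all good outside an event of probability $Ce^{-c\ell}$. In that case each crossing cluster is contained in the next one. On $E_i^\ell$ the site $i$ belongs to the first of them, and hence to $\cG$. This proves \eqref{eq:giant}. The same argument with an infinite sequence of cubes gives $\phi(E_i^\ell,\ i\not\leftrightarrow\infty)\le Ce^{-c\ell}$.

We may assume that $r_i\ge3$. Take $\ell=\lfloor r_i/3\rfloor$, so that $\Lambda_{2\ell}(i)\subset\Lambda$. For each edge $e$ of $\Lambda_\ell(i)$, monotonicity and Lemma \ref{lem:fk}(b) give
\[
\bP(\omega_e\ne\omega'_e)=\phi(e\text{ is open})-\phi^0_\Lambda(e\text{ is open})\le C_K\ell^{-K}.
\]
So, outside an event of probability $C_K\ell^{d-K}$, the two configurations agree on $\Lambda_\ell(i)$ and neither of the two exceptional events above occurs. If $E_i^\ell$ then holds, we have $\tX_i=\sigma_i=1$. If it fails, $i$ has the same finite cluster in both configurations and is not in $\cG$, so again $\tX_i=\sigma_i$. Since $K$ is arbitrary, the lemma follows. \qed

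\medskip\noindent\textbf{Proof of Lemma \ref{lem:boundary}.}
All connection events refer to $\omega$. We have $\E\tX_i=\bP(i\in\cG)$ and $\E\tX_i\tX_j=\bP(i\leftrightarrow j)$. If $|i-j|>\ell$, then
\[
\{i,j\in\cG\}\subset\{i\leftrightarrow j\}\subset E_i^\ell\cap E_j^\ell .
\]
By \eqref{eq:giant}, the two expectations are therefore within $Ce^{-c\ell}$ of $\bP(E_i^\ell)$ and $\bP(E_i^\ell\cap E_j^\ell)$, respectively.

For $t>\max(k,\ell)$, put
\[
p_\ell=\phi^0_{\bH}(E_{ke_1}^\ell),\qquad p_{\ell,t}=\phi^0_{\bH\cap\Lambda_t(ke_1)}(E_{ke_1}^\ell).
\]
Then $p_{\ell,t}\uparrow p_\ell$ as $t\to\infty$, and $p_\ell\downarrow h_1(k)$ as $\ell\to\infty$. For $i$ as in the statement, a lattice symmetry maps $i$ to $ke_1$, maps $\Lambda$ into $\bH$, and maps $\Lambda\cap\Lambda_t(i)$ onto $\bH\cap\Lambda_t(ke_1)$. Let $Z$ be the conditional probability of $E_i^\ell$ given the edges that are not contained in $\Lambda_t(i)$. Monotonicity in the boundary condition gives $Z\ge p_{\ell,t}$ and $\E Z\le p_\ell$. Hence
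\[
\E|Z-p_\ell|\le2(p_\ell-p_{\ell,t}).
\]
If $|i-j|>2t$, then $E_j^\ell$ is determined by the conditioning. Applying the same bound at $j$, we see that $\bP(E_i^\ell)$ and $\bP(E_i^\ell\cap E_j^\ell)$ are within $4(p_\ell-p_{\ell,t})$ of $p_\ell$ and $p_\ell^2$, respectively. Choosing first $\ell$ and then $t$ large proves the two estimates.

Monotonicity also gives
\[
h_1(k)\le\phi(ke_1\leftrightarrow\infty\text{ inside }\bH)\le\phi(ke_1\leftrightarrow\infty)=m_1 .
\]
For $k=1$ the second inequality is strict. To see this, start from a configuration in which $e_1\leftrightarrow\infty$. Close the $2d-1$ edges from $e_1$ to its neighbors in $\bH$, and open all other edges of $\Lambda_1(e_1)$. Then $e_1$ is connected to infinity through the origin, but it is isolated in $\bH$. By finite energy this event has positive probability. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:clt}.}
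We use Newman's block argument \cite{newman80}, with signed weights. All expectations are conditional on $a$.

Let $f$ be the sine or cosine of an affine function of finitely many spins, with coefficients $b_i$, and let $F=\sum_i|b_i|\sigma_i$. Let $(f',F')$ be another such pair. The functions $F\pm f$ and $F'\pm f'$ are increasing, so the FKG inequality gives
\begin{equation}\label{eq:newman}\tag{A.2}
|\Cov(f,f')|\le\Cov(F,F').
\end{equation}

Choose $R\to\infty$ with $R^d=o(\sqrt n)$. Cut $\Lambda$ into blocks $D_t$ by a grid of mesh $R$, allowing incomplete blocks, and let $Z_t=n^{-1/2}\sum_{i\in D_t}a_i(\sigma_i-m_1)$. Since $\Gamma_1$ is summable,
\[
\alpha_n:=\frac1n\sum_{i,j\text{ in different blocks}}\Gamma_1(i-j)\le\sum_x\Gamma_1(x)\min\Big(1,\frac{d|x|}R\Big)\to0 .
\]
Splitting off one block at a time and applying \eqref{eq:newman} gives
\[
\Big|\E e^{\mathrm iu\sum_tZ_t}-\prod_t\E e^{\mathrm iuZ_t}\Big|\le Cu^2\alpha_n .
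\]
The $Z_t$ are centered, $|Z_t|\le4R^d/\sqrt n\to0$, and $\sum_t\Var Z_t\le C$. By Taylor expansion, the product equals $\exp(-\frac{u^2}2\sum_t\Var Z_t)+o(1)$, uniformly in $a$. Finally,
\[
\sum_t\Var Z_t=\sum_x\Gamma_1(x)\,\frac1n\sum_{i:\,i,i+x\in\Lambda}a_ia_{i+x}+O(\alpha_n)\pto\gamma^2,
\]
by the hypothesis on $a$ and the summability of $\Gamma_1$. \qed

\end{document}
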